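# Optimal institutional incentives for public cooperation with graded contributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Incentives can establish cooperation, but an institution has to pay for them. The cheapest time-dependent rewards and punishments are known for the public goods game in which players either cooperate or defect. We study the same control problem, with replicator dynamics and quadratic cost, for any finite number of contribution levels, all initially present. The institution may divide each group's budget freely and may put a price on time. We prove that optimal protocols exist and obey an exact law in terms of adjoint variables, which recovers the known formulas for two levels. Every optimal protocol enforces a contribution standard that never decreases. We then determine the leading term of the minimal cost as the target approaches full cooperation. For reward, its coefficient is the value of an explicit convex program. It is a nested radical when the smallest positive contribution is at least $1/(2n-1)$ of the full one, where $n$ is the group size. Any intermediate level makes this coefficient strictly smaller than the two-level optimum. The saving is always below one half, and can approach one half with many levels and large groups. The same holds for punishment as the initial state approaches full defection, with the other levels equally rare.

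**Keywords:** Public goods game; Graded contributions; Replicator equation; Optimal control

## 1. Introduction

A public good benefits all members of a group, including those who do not pay for it, so selection erodes contributions. An institution can reverse this trend by rewarding contributors or fining free riders [1, 2]. Both measures consume resources, which raises the question of how to reach a given level of cooperation most cheaply.

Wang, Chen and Szolnoki [3] answered this question for the well-mixed public goods game with cooperators and defectors, quadratic cost and free terminal time. They found that the optimal incentive is twice the amount that balances selection, and they proposed including time in the objective. Later work treats structured populations [4], combined reward and punishment [5], errors in observing payoffs [6], and multilayer networks [7]. Incentive costs have also been optimized in finite populations [8, 9]. In all these studies the game has two pure strategies.

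Contributions, however, usually come in degrees. Cressman et al. [10] studied the evolution of variable contributions under prescribed incentive rules. Andreoni and Gee [11] tested a mechanism that fines the lowest contributor. Intermediate steps are known to speed up stochastic evolution [12], and gradually raised stakes improve coordination in experiments [13]. These works do not determine the protocol of minimal cumulative cost. That problem is harder than the binary one, because the state is multidimensional and the institution must choose the recipients and the route to cooperation as well as the budget.

In this work we extend the result of Ref. [3] to any finite number of contribution levels, arbitrary allocation within groups, and a price on time. We first characterize the optimal budget and its recipients (Theorem 1). We then prove matching upper and lower bounds for the leading term of the minimal cost, when the target approaches full cooperation or the initial state approaches full defection (Theorems 2–4). For reward in the first limit and punishment in the second, partial contributors allow the institution to undercut the optimum of Ref. [3] by a factor of up to two.

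## 2. Model and methods

### 2.1. Public goods game with graded contributions

Groups of $n\ge2$ players are drawn at random from an infinite population. A player of level $i\in\{0,\dots,m\}$, where $m\ge 1$, contributes $c_i$, and
$$0=c_0<c_1<\dots<c_m=c .$$
The pool is multiplied by $r\in(1,n)$ and shared equally. We write
$$\kappa_i=\frac{(n-r)c_i}{n},\qquad \kappa=\kappa_m,\qquad d_j=\kappa_j-\kappa_{j-1}$$
for the net costs of contributing and the steps between them.

Each group has an incentive budget $nu(t)\ge0$. In a group of composition $\mathbf k=(k_0,\dots,k_m)$, a share $R_{\mathbf ki}(t)\ge0$ of the budget rewards the members of level $i$, and a share $F_{\mathbf ki}(t)\ge0$ fines them. Both shares vanish if $k_i=0$, and $\sum_i(R_{\mathbf ki}+F_{\mathbf ki})\le1$. The payoff of each such member changes by $nu\,\alpha_{\mathbf ki}/k_i$, where
$$\alpha_{\mathbf ki}=aR_{\mathbf ki}-bF_{\mathbf ki}.$$
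The leverages satisfy $a,b\ge0$ and $a+b>0$. We set $R=0$ if $a=0$ and $F=0$ if $b=0$. *Pure reward* means $(a,b)=(1,0)$, and *pure punishment* means $(a,b)=(0,1)$.

### 2.2. Replicator equation

Let $x_i$ be the frequency of level $i$, so that $x_0$ is the frequency of defectors. Throughout, all $x_i(0)$ are positive. With $P_x(\mathbf k)$ the multinomial probability of a group, the mean incentive of a level-$i$ player is
$$I_i=\frac{u}{x_i}\sum_{\mathbf k}P_x(\mathbf k)\,\alpha_{\mathbf ki}.\tag{1}$$
Up to a term common to all levels, the mean payoff is $I_i-\kappa_i$. The replicator equation [14] is therefore equivalent to
$$\dot w_i=(I_i-\kappa_i)w_i,\qquad x_i=w_i/W,\qquad W=\sum_iw_i .\tag{2}$$
A group contains level $i$ with probability at most $nx_i$. Hence
$$-nbu\le I_i\le nau,\qquad \sum_ix_iI_i\le au .\tag{3}$$

### 2.3. Optimal control problems

A *protocol* consists of a finite terminal time $t_f$, a square-integrable incentive $u\ge0$, and measurable shares. Given $0<\delta<1-x_m(0)$ and a price of time $\lambda\ge0$, we consider
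$$\min\ J=n^2\int_0^{t_f}\Big(\frac{u^2}{2}+\lambda\Big)dt\qquad\text{subject to (2) and }\ x_m(t_f)\ge1-\delta .\tag{4}$$
As in Ref. [3], the whole budget is charged whether or not a group uses it. We denote the minimal costs of pure reward and pure punishment by $J_R^*$ and $J_P^*$. The setting of Ref. [3] has $m=1$, $\lambda=0$ and prescribed shares.

## 3. Results

### 3.1. Optimal control law

Given values $p_0(t),\dots,p_m(t)$, define the *score* of level $i$ as $\sigma(p_i)$, where $\sigma(y)=\max\{ay,-by\}$. Let $Z_l$ be the largest score among $l$ players drawn independently from $x(t)$, and put
$$\Phi_t(y)=n\,\mathbb E\max\{\sigma(y),Z_{n-1}\}-(n-1)\,\mathbb EZ_n .$$

**Theorem 1.** *Problem (4) has an optimal protocol. For every optimal protocol there is a solution $p$ of*
$$\dot p_i=\kappa_ip_i-u\,\Phi_t(p_i),\qquad p(t_f)=(\delta-1,\dots,\delta-1,\delta),\tag{5}$$
*with $\sum_ix_ip_i=0$ and the following properties.*

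*(a) For almost every $t$,*
$$u=\gamma+\sqrt{\gamma^2+2\lambda}>0,\qquad \gamma=\frac{\sum_i\kappa_ix_ip_i}{\mathbb EZ_n}.\tag{6}$$

*(b) For almost every $t$, each group containing a positive score spends its whole budget on members of highest score. They are rewarded if $p_i>0$ and fined if $p_i<0$. The other groups spend nothing.*

*(c) There are times $0=\theta_0\le\theta_1\le\dots\le\theta_{m-1}<\theta_m=t_f$ such that $p_i>0$ before $\theta_i$ and $p_i<0$ after it. For $i<j$ there is $\theta_{ij}\in[0,\theta_j]$ such that $p_i>p_j$ on $[0,\theta_{ij})$ and $p_i<p_j$ on $(\theta_{ij},t_f)$.*

The proof is in Appendix A. In words, level $j$ serves as the contribution standard during $(\theta_{j-1},\theta_j)$. Only players who meet the standard can be rewarded. Fines fall only on the lowest contributors of a group, and only if they miss the standard. The priority of two levels for a reward changes at most once, and then in favor of the higher level.

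For $m=1$, write $x=x_1$. Then $p$ is a positive multiple of $(-x,1-x)$, and Eq. (6) becomes an explicit feedback law with $\gamma=\kappa x(1-x)/g(x)$, where
$$g(x)=a(1-x)x^n+bx(1-x)^n+\big[1-x^n-(1-x)^n\big]\max\{a(1-x),bx\}.$$
Since $\dot x=g(x)(u-\gamma)$ and $u^2/2+\lambda=u(u-\gamma)$, the minimal cost is
$$\frac{n^2}{\kappa}\int_{x(0)}^{1-\delta}\frac{\gamma\big(\gamma+\sqrt{\gamma^2+2\lambda}\big)}{x(1-x)}\,dx .\tag{7}$$
For pure reward and pure punishment,
$$\gamma_R=\frac{\kappa x}{1-(1-x)^n},\qquad \gamma_P=\frac{\kappa(1-x)}{1-x^n}.\tag{8}$$
At $\lambda=0$ we recover the protocols $2\gamma_R$ and $2\gamma_P$ of Ref. [3], now as optima over all allocations. If $a,b>0$, mixed groups switch from reward to punishment at $x=a/(a+b)$, in line with the "first carrot, then stick" principle of Ref. [2].

### 3.2. Optimal control strategy of positive incentive

Let $L=\ln(1/\delta)$. By Eq. (7), two levels give $J_R^*=n^2\Gamma_{\rm bin}L+O(1)$ as $\delta\to0$, where
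$$\Gamma_{\rm bin}=\kappa+\sqrt{\kappa^2+2\lambda}.$$

To define the coefficient for general $m$, take variables $s_1>\dots>s_m>s_{m+1}=0$ and $U_1,\dots,U_m$. Put $t_j=s_j-s_{j+1}$ and $h_j=\kappa_{j-1}s_j$ for $1\le j\le m$, and $h_{m+1}=1$. Let
$$\Gamma=\min\sum_{j=1}^m\Big(\frac{U_j^2}{2t_j}+\lambda t_j\Big)\tag{9}$$
subject to the linear constraints
$$U_j\ge h_{j+1}-h_j+\kappa_jt_j=d_js_j+\mathbf 1_{j=m}\qquad(1\le j\le m),\tag{10}$$
$$n\sum_{l=i}^{j-1}U_l\ge h_j-h_i+\kappa_j(s_i-s_j)\qquad(1\le i<j\le m).\tag{11}$$
Here $t_j$ and $U_j$ represent, in units of $L$, the duration and the total incentive of a stage in which level $j$ prevails. We also define
$$B_0=\sqrt{2\lambda},\qquad B_j=d_j+\sqrt{d_j^2+B_{j-1}^2},\qquad s_j^*=\frac1{B_m}\prod_{l=j}^m\frac{B_l}{B_l-d_l}.\tag{12}$$

**Theorem 2.** *Fix the game, $\lambda$ and $x(0)$, and let $\delta\to0$.*

*(a) The minimal cost of pure reward is*
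$$J_R^*=n^2\,\Gamma L+O(\ln L).$$

*(b) We have $\Gamma\ge B_m>\Gamma_{\rm bin}/2$. If $m\ge2$, then $\Gamma<\Gamma_{\rm bin}$.*

*(c) If $c_1\ge c/(2n-1)$, then $\Gamma=B_m$. In this case every optimal protocol has times $0<\tau_1<\dots<\tau_{m+1}=t_f$ such that*
$$\int_0^{\tau_1}u^2\,dt+\sum_{j=1}^m\int_{\tau_j}^{\tau_{j+1}}\big[(u-B_j)^2+1-x_j\big]dt=O(\ln L)\tag{13}$$
*and $t_f-\tau_j=s_j^*L+O(\sqrt{L\ln L})$ for $1\le j\le m$.*

The proof is in Appendix B. In case (c), an optimally steered population passes through every positive level in turn, and the incentive is asymptotically a staircase with heights $B_1<\dots<B_m$.

As an example, take $\lambda=0$ and $m\le 2n-1$ equal steps. Then
$$\Gamma=\frac{\kappa}{m}\,\beta_m,\qquad \beta_1=2,\qquad\beta_j=1+\sqrt{1+\beta_{j-1}^2}.$$
A single half-contribution thus lowers $\Gamma/\kappa$ from $2$ to the golden ratio. For the group size $n=5$ used in Ref. [3], we obtain the following values.

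| Number of steps $m$ | 1 | 2 | 3 | 5 | 9 |
|---|---|---|---|---|---|
| $\Gamma/\kappa$ | 2 | 1.618 | 1.462 | 1.318 | 1.204 |
| Leading-order saving | 0 | 19% | 27% | 34% | 40% |

For $j\ge2$ we have $\beta_{j-1}\ge j$, so $\beta_j\le\beta_{j-1}+1+1/(2j)$ and $\beta_m\le m+1+\frac12\ln m$. Hence $\Gamma/\Gamma_{\rm bin}\to1/2$ as $m\to\infty$ with $2n-1\ge m$, and the factor $1/2$ in (b) cannot be improved.

### 3.3. Optimal control strategy of negative incentive

Punishment gains from intermediate levels when cooperation is initially rare. Consider
$$x(0)=(1-m\varepsilon,\varepsilon,\dots,\varepsilon).\tag{14}$$
Let $\widetilde\Gamma$ and $\widetilde B_m$ be given by Eqs. (9) and (12) with the steps in reverse order, $\tilde d_j=d_{m+1-j}$.

**Theorem 3.** *Fix the game, $\lambda$ and $\delta$. For the initial state (14), as $\varepsilon\to0$,*
$$J_P^*=n^2\,\widetilde\Gamma\ln(1/\varepsilon)+O\big(\ln\ln(1/\varepsilon)\big).$$
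*If $m\ge2$, then $\Gamma_{\rm bin}/2<\widetilde\Gamma<\Gamma_{\rm bin}$. If $c-c_{m-1}\ge c/(2n-1)$, then $\widetilde\Gamma=\widetilde B_m$.*

The proof is in Appendix C.

### 3.4. Comparison between positive and negative incentives

In the two remaining cases, intermediate levels do not affect the leading term. Put $\Lambda=\kappa+\sqrt{\kappa^2+2n^2\lambda}$.

**Theorem 4.** *In the limit of Theorem 2, $J_P^*=\Lambda\ln(1/\delta)+O(1)$. In the limit of Theorem 3, $J_R^*=\Lambda\ln(1/\varepsilon)+O(1)$.*

This is also proved in Appendix C. For $\lambda=0$, it follows that $J_R^*/J_P^*$ converges to a number in $(n^2/2,n^2]$ in the first limit, and so does $J_P^*/J_R^*$ in the second. Punishment is therefore cheaper for demanding targets, and reward is cheaper when cooperation is rare. This extends, in these limits, the two-strategy comparison of Refs. [4, 5].

## 4. Discussion

We have characterized optimal incentives for any finite set of contribution levels and found the leading term of their cost in two limits. The saving in Theorem 2 has a simple origin. A moderate contributor needs a smaller subsidy than a full cooperator to outcompete defectors. Meanwhile, higher contributors can be kept in reserve cheaply, because few groups contain them. Each intermediate level must later be displaced, and the recursion (12) gives the best balance between these effects.

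The results have limits. For $m\ge2$, Theorem 1 gives necessary conditions, and we claim neither uniqueness nor closed formulas for the switching times at fixed $\delta$. The error term in Theorem 2 depends on the initial state. Thus any positive frequency of partial contributors yields the same leading-order saving, but a smaller frequency may require a more demanding target before the saving appears. Finally, the protocols rely on rare levels surviving. It would be useful to know how much of the saving remains in finite populations, where such levels can die out.

## Appendix A: Proof of the optimal control law

**Existence.** The target is reachable. It suffices to spend $u$ on each player, rewarding level $m$ and fining the others, with a constant $u>\kappa/(a+b)$.

By (3), $y=\ln(x_m/x_0)$ satisfies $\dot y\le n(a+b)u-\kappa$. A protocol reaching the target has $y(t_f)\ge\ln x_m(0)$. The Cauchy–Schwarz inequality gives
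$$\kappa t_f\le\ln\frac1{x_0(0)}+(a+b)\sqrt{2t_fJ},\qquad\text{so}\qquad t_f=O(1+J).\tag{A1}$$

Take a minimizing sequence and extend $u$ by zero to a common interval. Along a subsequence, the terminal times converge and $(u,uR,uF)$ converges weakly in $L^2$. By (3), the functions $\ln w_i$ are uniformly bounded and equicontinuous, so we may assume that they converge uniformly. The dynamics is affine in $(uR,uF)$, the constraints on $(u,uR,uF)$ are linear, and the cost is weakly lower semicontinuous. The limit is therefore optimal.

**First-order conditions.** We use the adjoint-variable argument behind the maximum principle [15]. Fix an optimal protocol. Without incentives $x_m$ decreases, so $u\not\equiv0$. Also $x_m(t_f)=1-\delta$, since otherwise $u$ could be scaled down.

Write Eq. (2) as $\dot w=-Kw+uG(w,\alpha)$, where
$$K=\operatorname{diag}(\kappa_i),\qquad G_i(w,\alpha)=W\sum_{\mathbf k}P_x(\mathbf k)\alpha_{\mathbf ki}.$$
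Let $p$ solve the linear equation
$$\dot p=Kp-u(\partial_wG)^{\mathsf T}p\tag{A2}$$
with the terminal value in (5), which equals $W\nabla_wx_m$ at $t_f$. Since $G$ is homogeneous of degree one in $w$, the product $p\cdot w$ is constant, and its terminal value is zero. The vector $p$ never vanishes, so it always has entries of both signs. Maximizing separately in each group gives
$$M(t):=\max_\alpha\ p\cdot G(w,\alpha)=W\,\mathbb EZ_n>0 .$$
On $\{u=0\}$ we redefine $\alpha$ to be a maximizer, which changes neither $w$ nor $p$.

Take another allocation $\alpha'$, a function $\xi\in L^2$ with $\xi\ge-u$, and a bounded measurable $\zeta$. For small $\nu>0$ consider
$$\dot w=-(1+\nu\zeta)Kw+(u+\nu\xi)\,G\big(w,\alpha+\nu(\alpha'-\alpha)\big).$$
In the new time $dt'=(1+\nu\zeta)dt$, this is a protocol with incentive $(u+\nu\xi)/(1+\nu\zeta)$. Up to fixed positive factors, the derivatives at $\nu=0$ of its final frequency $x_m$ and of its cost are
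$$\Delta_x=\int_0^{t_f}\big[\xi\,p\cdot G(w,\alpha)-\zeta\,p\cdot Kw+u\,p\cdot G(w,\alpha'-\alpha)\big]dt,$$
$$\Delta_J=\int_0^{t_f}\big[u\xi+(\lambda-u^2/2)\zeta\big]dt .$$
The pairs $(\Delta_x,\Delta_J)$ form a convex set containing the origin. By optimality it misses the quadrant $\{\Delta_x>0,\ \Delta_J<0\}$. Hence there are $\mu_0,\mu_1\ge0$, not both zero, such that $\mu_1\Delta_x\le\mu_0\Delta_J$ for all variations.

We now vary one component at a time.

1. The choice $\xi=-u$ gives $\Delta_J<0$, so $\mu_1>0$.
2. Varying $\alpha'$ shows that $p\cdot G(w,\alpha)=M$ almost everywhere. Every composition has positive probability, so $\alpha$ is a maximizer in every group.
3. The choice $\xi=1$ gives $\Delta_x>0$, so $\mu_0>0$. Put $\mu=\mu_1/\mu_0$.
4. The choice $\xi=\mu M-u$ gives $\int(\mu M-u)^2dt\le0$. Thus $u=\mu M$ almost everywhere, and we may take $u$ positive and continuous.
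5. Varying $\zeta$ gives $u^2/2-\lambda=\mu\,p\cdot Kw=u\gamma$.

The positive root of the last equation is (6), which proves (a).

The maximizing shares in a group depend only on $p$. Hence, with $\alpha(t)$ and $p(t)$ held fixed,
$$p\cdot G(w,\alpha)=W^{1-n}\sum_{i_1,\dots,i_n}w_{i_1}\cdots w_{i_n}\max_l\sigma(p_{i_l})$$
for all positive $w$. Its derivative in $w_i$ is $\Phi_t(p_i)$, so (A2) becomes (5).

**Order of the levels.** Given $n$ scores, omit each in turn and add the $n$ resulting maxima. The sum is $n-1$ times the largest score plus the second largest, counted with multiplicity. Therefore
$$\Phi_t(y)\ge n\mathbb EZ_{n-1}-(n-1)\mathbb EZ_n=\mathbb E[\text{second largest of }n\text{ scores}]>0 .$$
By (5), $e^{-\kappa_it}p_i$ is strictly decreasing. This yields the times $\theta_i$, and the terminal values give $\theta_m=t_f$ and $\theta_i<t_f$ for $i<m$. In particular, each $p_i$ vanishes at most once. Together with step 2, this proves (b).

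For $i<j$ put $D=p_i-p_j$. The functions $\Phi_t$ are uniformly Lipschitz, so
$$\dot D=\omega(t)D-(\kappa_j-\kappa_i)p_j$$
for a bounded measurable $\omega$. Thus $D\exp(-\int_0^t\omega)$ strictly decreases on $[0,\theta_j]$ and strictly increases on $[\theta_j,t_f]$. Since $D(t_f)\le0$, we have $D<0$ on $[\theta_j,t_f)$. Before $\theta_j$, $D$ changes sign at most once, from positive to negative. This yields $\theta_{ij}$.

It also gives $p_i<p_j<0$ on $(\theta_j,t_f)$, so $\theta_i\le\theta_j$. Finally, $\theta_0>0$ would make all $p_i(0)$ positive, contradicting $p\cdot w=0$. This proves (c). ∎

## Appendix B: Proof of the results for reward

Put $d=\min_jd_j$ and $\bar\kappa=\sum_i\kappa_ix_i$.

### B.1. The convex program

Write $B=\Gamma_{\rm bin}$, and take $s_j=1/(B-\kappa+\kappa_{j-1})$ and $U_j=Bt_j$ for $j\le m$. Then $h_j=1-(B-\kappa)s_j$ for all $j\le m+1$. The right sides of (10) and (11) are
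$$(B-\kappa+\kappa_j)t_j\qquad\text{and}\qquad(B-\kappa+\kappa_j)(s_i-s_j),$$
so this point is feasible. Its objective is $(B^2/2+\lambda)s_1=B$. If $m\ge2$, every constraint involving $U_1$ is strict. Lowering $U_1$ then gives $\Gamma<\Gamma_{\rm bin}$.

The minimum in (9) is attained because feasible sublevel sets are compact. Indeed,
$$\frac{U_j^2}{t_j}\ge \frac{d^2s_j^2}{t_j}\ge d^2s_j,\qquad \frac{U_m^2}{t_m}\ge\frac1{s_m}.$$
On a sublevel set these inequalities bound all $s_j$ from above and $s_m$ from below, then all $t_j$ from below, and the $U_j$ are bounded as well.

By (12), $B_j^2/2-\lambda=\sum_{l\le j}d_lB_l$. Exchanging the order of summation gives, for any $s$,
$$\sum_j\big(B_j^2/2-\lambda\big)t_j=\sum_jB_jd_js_j .\tag{B1}$$
The objective in (9) therefore equals
$$\sum_j\frac{(U_j-B_jt_j)^2}{2t_j}+\sum_jB_j(U_j-d_js_j),\tag{B2}$$
which is at least $B_m$ by (10). Since $B_j>B_{j-1}+d_j$, we have $B_m>\kappa+\sqrt{2\lambda}\ge\Gamma_{\rm bin}/2$. This proves Theorem 2(b).

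Now take $s_j=s_j^*$ and $U_j=B_jt_j$. All constraints (10) are equalities, and (B2) equals $B_m$. Substituting $h_{l+1}-h_l=(B_l-\kappa_l)t_l$ turns (11) into
$$\sum_{l=i}^{j-1}\big[(n-1)B_l-(\kappa_j-\kappa_l)\big]t_l\ge0 .$$
If $c_1\ge c/(2n-1)$, then $(n-1)B_l\ge2(n-1)\kappa_1\ge\kappa-\kappa_1$, so every term is nonnegative. Hence $\Gamma=B_m$.

### B.2. Lower bound

Consider any rewarding protocol that reaches the target. Put
$$\eta=1/L,\qquad L'=L-\ln L,\qquad \ell=\ln W .$$
We take $L$ large, in particular so that $\eta<\min\{x_0(0),1/2\}$. The initial state enters the argument only through this condition.

Since $I_i\ge0$, each $e^{\kappa_it}w_i$ is nondecreasing. Also $\sum_{i<m}w_i(t_f)\le\delta W(t_f)$. Hence, for $1\le j\le m$,
$$\sum_{i<j}x_i(t)\le e^{z_j(t)},\qquad z_j(t):=-L+\ell(t_f)-\ell(t)+\kappa_{j-1}(t_f-t).$$
We have $z_j(0)>\ln\eta>z_j(t_f)$. Let $\tau_j$ be the last time at which $z_j=\ln\eta$, and let $\tau_{m+1}=t_f$. Since $z_{j+1}-z_j=d_j(t_f-t)$, these times increase strictly. Moreover,
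$$\sum_{i<j}x_i(t)\le\eta\qquad\text{for }t\ge\tau_j .\tag{B3}$$

Define
$$s_j=t_f-\tau_j,\qquad t_j=\tau_{j+1}-\tau_j,\qquad U_j=\int_{\tau_j}^{\tau_{j+1}}u\,dt,\qquad H_j=\ell(\tau_j)-\ell(t_f)+L' .$$
Then $H_j=\kappa_{j-1}s_j$ for $j\le m$, and $H_{m+1}=L'$. We show that these quantities nearly satisfy (10) and (11), scaled by $L'$.

By (3), $\dot\ell\le u-\bar\kappa$. By (B3), $\bar\kappa\ge\kappa_j-\kappa\eta$ after $\tau_j$. Integration gives
$$\rho_j:=U_j-d_js_j-L'\mathbf 1_{j=m}\ \ge\ \int_{\tau_j}^{\tau_{j+1}}(\bar\kappa-\kappa_j)\,dt\ \ge\ -\kappa\eta t_j .\tag{B4}$$
Next, levels $j,\dots,m$ hold at least a fraction $1-\eta$ of $W$ at time $\tau_j$, and their weights grow at logarithmic rate at most $nu-\kappa_j$. For $i<j$ this gives
$$n\sum_{l=i}^{j-1}U_l\ \ge\ \big[H_j-H_i+\kappa_j(s_i-s_j)\big]-2\eta .\tag{B5}$$
The bracket equals $(\kappa_j-\kappa_{i-1})s_i-d_js_j$, which is at least $ds_i$.

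Put $q=1-(\kappa+2)\eta/d$. If $s_m\ge1$, then (B4) and (B5) show that the point $\big(s_j/L',\,U_j/(qL')\big)_j$ satisfies (10) and (11). By the Cauchy–Schwarz inequality,
$$\frac J{n^2}\ge\sum_j\Big(\frac{U_j^2}{2t_j}+\lambda t_j\Big)\ge q^2L'\,\Gamma=\Gamma L-O(\ln L).$$
If $s_m<1$, then $J/n^2\ge U_m^2/2\ge(L'-\kappa\eta)^2/2$, which exceeds $\Gamma L$ for large $L$.

### B.3. Upper bound

We need two ways of realizing prescribed mean incentives.

*Transfer.* Suppose two vectors of logarithmic weights differ by $\Delta$, with $\max_i|\Delta_i|\le D$. For a time $D$, pay each level-$i$ player $I_i=\kappa_i+1+\Delta_i/D$, using $u=\kappa+2$. This carries the first state to the second at cost $O(D)$, since a common shift of the logarithmic weights does not affect $x$.

*Control near a pure state.* Suppose $x_j\ge1-m/L$ and $v>0$. Any incentives $I_j\in[0,v]$ and $I_i\in[0,nv]$ for $i\ne j$ can be realized with
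$$u=v\,(1-m/L)^{1-n}.\tag{B6}$$
In a group consisting only of level $j$, use the share $I_j/(ux_j^{n-1})$. In a group with one player of level $i\ne j$ and $n-1$ of level $j$, give that player the share $I_i/(nux_j^{n-1})$. Spend nothing else. These shares are at most one, and Eq. (1) returns the prescribed incentives.

We now construct piecewise linear paths for the logarithmic weights, a description familiar from the theory of selective sweeps [16]. Take a minimizer of (9), and put $T=s_1$ and $\tau_j=T-s_j$. Call $[\tau_j,\tau_{j+1}]$ stage $j$, and set $v=U_j/t_j$ there. Let $h\ge0$ interpolate the values $h(\tau_j)=h_j$ linearly. Define $\phi_0=0$ and, for $j\ge1$,
$$\phi_j(t)=\begin{cases}\max\Big\{-\kappa_jt,\ \ h_j-\displaystyle\int_t^{\tau_j}(nv-\kappa_j)\,dt'\Big\},&0\le t\le\tau_j,\\[2mm] h(t),&\tau_j\le t\le\tau_{j+1},\\[1mm] \kappa_j(T-t),&\tau_{j+1}<t\le T.\end{cases}$$
These functions are continuous and piecewise linear.

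We claim that $\phi_j\le h$. By (11), the second entry of the maximum is at most $h_i$ at each node $\tau_i\le\tau_j$. The first entry is nonpositive. At the later nodes, $\kappa_js_i\le h_i$. Each of these expressions is linear between nodes, which proves the claim.

Since $h(0)=0$, it follows that $\phi(0)=0$. Also $\phi(T)=(0,\dots,0,1)$. On stage $j$ we have $\phi_j=h$ and, almost everywhere,
$$0\le\dot\phi_j+\kappa_j\le v,\qquad \dot\phi_i+\kappa_i\in\{0,nv\}\quad(i\ne j),\tag{B7}$$
where the first relation comes from (10).

In stage $j$ of the actual protocol, we prescribe
$$\ln w_i(t)=L\phi_i(t/L)+\mathbf 1_{i=j}\ln L,\qquad L\tau_j\le t\le L\tau_{j+1},$$
up to a common additive constant. Along this path $x_j\ge1-m/L$, so by (B7) it is realized with the incentive (B6). Before each stage we insert a transfer to its starting state, with $D=O(\ln L)$.

The final logarithmic weights are $(0,\dots,0,L+\ln L)$, so $1-x_m\le m\delta/L\le\delta$ for large $L$. The total cost is at most
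$$n^2\Gamma L\,(1-m/L)^{2-2n}+O(\ln L)=n^2\Gamma L+O(\ln L).$$
Together with B.2, this proves Theorem 2(a).

### B.4. Shape of the optimal protocols

Suppose $\Gamma=B_m$, and apply B.2 to an optimal protocol. By (A1) and part (a), $t_f=O(L)$, so (B4) gives $\rho_j\ge-O(1)$. Expanding the square and using (B1), we obtain
$$\frac J{n^2}-B_mL'=\int_0^{\tau_1}\Big(\frac{u^2}2+\lambda\Big)dt+\frac12\sum_j\int_{\tau_j}^{\tau_{j+1}}(u-B_j)^2dt+\sum_jB_j\rho_j .$$
The left side is $O(\ln L)$. Hence each integral and each $\rho_j$ is $O(\ln L)$.

After $\tau_j$, (B3) gives $\bar\kappa-\kappa_j\ge d(1-x_j-\eta)-\kappa\eta$. By (B4), it follows that $\int_{\tau_j}^{\tau_{j+1}}(1-x_j)\,dt=O(\ln L)$. This proves (13).

Finally, the Cauchy–Schwarz inequality gives $U_j=B_jt_j+O(\sqrt{L\ln L})$, and so
$$B_j(s_j-s_{j+1})=d_js_j+L\,\mathbf 1_{j=m}+O(\sqrt{L\ln L}).$$
Solving from $j=m$ downwards yields $s_j=s_j^*L+O(\sqrt{L\ln L})$. This completes the proof of Theorem 2. ∎

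## Appendix C: Proof of the results for punishment and of the comparison

**Proof of Theorem 3.** Reverse time and the order of the levels by setting
$$\tilde x_i(t)=x_{m-i}(t_f-t),\qquad\tilde\kappa_i=\kappa-\kappa_{m-i},$$
and replace each fine by an equal reward. By Eqs. (1) and (2), this is a cost-preserving bijection between punishing trajectories and rewarding trajectories of the game with reversed steps.

A punishing trajectory from (14) to the target becomes a rewarding trajectory with $\tilde x_0(0)\ge1-\delta$ that ends at $(\varepsilon,\dots,\varepsilon,1-m\varepsilon)$. The bound of B.2 is uniform over these initial states. Applying it with $L=\ln(1/(m\varepsilon))$ gives the lower bound.

For the upper bound, fix a positive state with $\tilde x_0=1-\delta$ and apply B.3 with $L=\ln(1/\varepsilon)$. One more transfer, of cost $O(\ln L)$, leads from the logarithmic weights $(0,\dots,0,L+\ln L)$ to $(0,\dots,0,L+\ln(1-m\varepsilon))$. Reversing this trajectory gives the required punishing protocol. The statements about $\widetilde\Gamma$ follow from Theorem 2(b) and (c). ∎

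**Proof of Theorem 4.** For pure reward or pure punishment, (3) gives $\dot y\le nu-\kappa$, where $y=\ln(x_m/x_0)$. Since $\Lambda^2/2-\kappa\Lambda=n^2\lambda$,
$$\frac{(nu)^2}2+n^2\lambda=\frac{(nu-\Lambda)^2}2+\Lambda(nu-\kappa)\ge\Lambda\dot y .$$
Therefore
$$J\ge\Lambda\ln\frac{(1-\delta)\,x_0(0)}{\delta\,x_m(0)},$$
which gives both lower bounds.

For the upper bounds, treat every level below $m$ as defection and use the two-level feedback law with $x=x_m$. Since $\kappa-\bar\kappa\le\kappa(1-x_m)$,
$$\dot x_m=u\,g(x_m)-x_m(\kappa-\bar\kappa)\ge g(x_m)(u-\gamma)>0 .$$
The cost is thus at most the integral (7), with lower limit $x_m(0)$. The functions in (8) extend smoothly and positively to $[0,1]$, with $\gamma_P(1)=\gamma_R(0)=\kappa/n$. Including its prefactor, the integrand of (7) is therefore $\Lambda/(1-x)+O(1)$ for punishment near $x=1$, and $\Lambda/x+O(1)$ for reward near $x=0$. Integration gives both upper bounds. ∎

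## References

[1] T. Sasaki, Å. Brännström, U. Dieckmann, K. Sigmund, The take-it-or-leave-it option allows small penalties to overcome social dilemmas, Proc. Natl. Acad. Sci. USA 109 (2012) 1165–1169.

[2] X. Chen, T. Sasaki, Å. Brännström, U. Dieckmann, First carrot, then stick: how the adaptive hybridization of incentives promotes cooperation, J. R. Soc. Interface 12 (2015) 20140935.

[3] S. Wang, X. Chen, A. Szolnoki, Exploring optimal institutional incentives for public cooperation, arXiv:1907.10989 (2019).

[4] S. Wang, X. Chen, Z. Xiao, A. Szolnoki, V. V. Vasconcelos, Optimization of institutional incentives for cooperation in structured populations, J. R. Soc. Interface 20 (2023) 20220653.

[5] S. Wang, M. Cao, X. Chen, Optimally combined incentive for cooperation among interacting agents in population games, IEEE Trans. Autom. Control 70 (2025) 4562–4577.

[6] S. Wang, C. Yin, X. Chen, M. Cao, Efficiency of cooperation incentives in evolutionary population games under payoff-observation errors, arXiv:2608.30982 (2026).

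[7] R. Aurachman, G. Punzo, Node-wise dynamic optimal control for evolutionary games on general multilayer networks, arXiv:2607.29563 (2026).

[8] M. H. Duong, T. A. Han, Cost efficiency of institutional incentives for promoting cooperation in finite populations, Proc. R. Soc. A 477 (2021) 20210568.

[9] M. H. Duong, C. Durbac, T. A. Han, Cost optimisation of hybrid institutional incentives for promoting cooperation in finite populations, J. Math. Biol. 87 (2023) 77.

[10] R. Cressman, J.-W. Song, B.-Y. Zhang, Y. Tao, Cooperation and evolutionary dynamics in the public goods game with institutional incentives, J. Theor. Biol. 299 (2012) 144–151.

[11] J. Andreoni, L. K. Gee, Gun for hire: delegated enforcement and peer punishment in public goods provision, J. Public Econ. 96 (2012) 1036–1046.

[12] G. Ellison, Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution, Rev. Econ. Stud. 67 (2000) 17–45.

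[13] M. Ye, J. Zheng, P. Nikolov, S. Asher, One step at a time: does gradualism build coordination?, Manage. Sci. 66 (2020) 113–129.

[14] J. Hofbauer, K. Sigmund, Evolutionary Games and Population Dynamics, Cambridge University Press, 1998.

[15] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko, The Mathematical Theory of Optimal Processes, Interscience, 1962.

[16] R. Durrett, J. Mayberry, Traveling waves of selective sweeps, Ann. Appl. Probab. 21 (2011) 699–744.
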